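# Decoupled Parallel Backpropagation with Optimal Convergence Guarantee beyond Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Decoupled parallel backpropagation lets the $K$ modules of a network update simultaneously with delayed gradients. Huo et al. (2018) analyzed it assuming both a Lipschitz gradient and bounded stochastic gradients, and their bound grows as $K^4$. We remove both assumptions and determine the optimal rate. The gradient may be any sum of an $L$-Lipschitz field and a possibly discontinuous field of size $B_k$ in module $k$. With momentum and one random scalar per iteration, the method drives a squared Goldstein stationarity measure to
$$O\left(\frac{KL\Delta}{T}+\sqrt{\frac{L\Delta}{T}\Big(\sigma^2+\sum_{k=1}^K(K-k+1)B_k^2\Big)}\right),$$
where $\Delta$ is the initial gap and $\sigma^2$ the variance. Sampling noise is never multiplied by a delay, and the non-smoothness of a module is multiplied only by its own delay. We prove a matching lower bound for all randomized algorithms and all parameter values. With diminishing stepsizes, the measure tends to zero almost surely along the whole sequence of iterates.

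## 1. Introduction

When a network is spread over several devices, backpropagation makes each module wait for the modules above it. The DDG algorithm of Huo et al. (2018) removes this wait: module $k$ uses a gradient that is $K-k$ iterations old. Their main theorem assumes that $\nabla f$ is $L$-Lipschitz and that every stochastic gradient has squared norm at most $M$. It states that
$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(w^t)\|^2\le\frac{2\Delta}{\gamma T}+2\gamma L(K+K^4)M.\tag{1}$$
Smoothness fails for ReLU networks, including those on which DDG was tested.

Later work has followed two lines. For smooth objectives, Arjevani et al. (2020) and Stich and Karimireddy (2020) showed that a common delay affects only a higher-order term. Recent pipeline analyses also assume smoothness (Ilin and Richtárik, 2026; Maranjyan et al., 2026). For Lipschitz objectives without delay, Cutkosky et al. (2023) found Goldstein stationary points at the optimal rate, and Kornowski (2026) proved this rate optimal even with exact gradients.

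Less is known when delay and non-smoothness occur together. Kungurtsev et al. (2021) gave asymptotic guarantees. Xu et al. (2022) and Gao and Deng (2023) gave rates under weak convexity, a class for which Liu (2026) proved parallel lower bounds. One can also run the method of Cutkosky et al. once every $K$ iterations, but this charges the entire gradient for the largest delay. To our knowledge, the optimal rate for module-wise delays without smoothness was unknown.

This paper makes three contributions.

- In Section 4 we prove a bound of the form (1), with $(K+K^4)M$ replaced by $\sigma^2+\sum_k(K-k+1)B_k^2$. Our condition on the objective follows from either assumption of Huo et al. alone.
- In the same section we prove almost sure last-iterate stationarity, without assuming bounded iterates or a Sard condition.
- In Section 5 we prove that every term of our rate is necessary, up to an absolute constant.

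**Table 1.** Order of the number of iterations needed for accuracy $\epsilon$. For $(\delta,\epsilon)$-stationarity of Lipschitz objectives, read $L=\epsilon/\delta$.

| Result | Objective | Delay | Iterations |
|---|---|---|---|
| Huo et al. (2018) | smooth and Lipschitz | module-wise | $K^4ML\Delta/\epsilon^4$ |
| Stich and Karimireddy (2020) | smooth | common | $(K+\sigma^2/\epsilon^2)L\Delta/\epsilon^2$ |
| Cutkosky et al. (2023) | Lipschitz | none | $ML\Delta/\epsilon^4$ |
| This paper, upper and lower bound | smooth plus Lipschitz | module-wise | $\big(K+\frac{\sigma^2+\sum_k(K-k+1)B_k^2}{\epsilon^2}\big)L\Delta/\epsilon^2$ |

## 2. Backgrounds

We minimize $f(w)$ over $w=[w_1,\dots,w_K]$. A subscript $k$ denotes the block of module $k$, and $f(w^0)-\inf f\le\Delta$. On a sample $x$, backpropagation returns a jointly measurable vector $\nabla f_x(w)$ with mean $\nabla f(w)$.

We do not require differentiability, only the chain rule on segments:
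$$f(v)-f(w)=\int_0^1\langle\nabla f(w+s(v-w)),v-w\rangle\,ds\qquad\text{for all }v,w.\tag{2}$$
This holds for differentiable, locally Lipschitz $f$. It also holds for the output of backpropagation through a ReLU network on a finite data set (Bolte and Pauwels, 2021).

Let $\partial_\delta f(w)$ be the closed convex hull of $\{\nabla f(v):\|v-w\|\le\delta\}$. A point is *$(\delta,\epsilon)$-stationary* if $\operatorname{dist}(0,\partial_\delta f(w))\le\epsilon$ (Goldstein, 1977; Zhang et al., 2020). For $L>0$, define
$$G(w)=\inf_{\delta\ge0}\Big(\operatorname{dist}(0,\partial_\delta f(w))^2+L^2\delta^2\Big)^{1/2}.$$
This is a variant of the measures of Kong and Lewis (2024) and Zhang and Cutkosky (2024). If $G(w)<\epsilon$, then $w$ is $(\epsilon/L,\epsilon)$-stationary. If $\nabla f$ is $L$-Lipschitz, then $G\le\|\nabla f\|\le\sqrt2\,G$ (Appendix A), so we recover the criterion in (1).

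## 3. Decoupled Backpropagation with Momentum

Block $k$ of the gradient from iteration $j$ first affects $w^{j+\tau_k}$. We call $\tau_k$ the *latency* of module $k$. In DDG, $\tau_k=K-k+1$. All our results hold for arbitrary integers $1\le\tau_k\le K$ with $\tau_1=K$.

> **Algorithm 1: Momentum-DDG**
>
> **Require:** $w^{-1}=w^0$, $m^0=0$, stepsizes $\{\gamma_t\}$, and $L>0$.
>
> For $t=0,1,2,\dots$:
>
> 1. Draw $s_t\sim\mathrm{Unif}[0,1]$ and a sample $x_t$, independently of each other and of the past.
> 2. Run the forward pass at $z^t=w^t+s_t(w^{t-1}-w^t)$. Write $g^t=\nabla f_{x_t}(z^t)$.
> 3. For each $k$ in parallel, let $j=t+1-\tau_k$. If $j<0$, keep $w_k^{t+1}=w_k^t$. Otherwise set
> $$m_k^{j+1}=\frac{m_k^j+L\gamma_jg_k^j}{1+L\gamma_j},\qquad w_k^{t+1}=w_k^t-\gamma_jm_k^{j+1}.$$

The forward and backward schedule is that of DDG. The random point on the last step comes from Zhang et al. (2020) and Cutkosky et al. (2023). Zhang and Cutkosky (2024) combined a similar randomization with ordinary momentum.

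**Relation to SGD-DDG.** The vector $y_k^{t+1}=w_k^{t+1}-m_k^{j+1}/L$ obeys $y_k^{t+1}=y_k^t-\gamma_jg_k^j$. Algorithm 1 is therefore the SGD-DDG update, with the forward pass moved to a randomly interpolated running average of the weights. Our theorems concern this variant. Some modification is necessary: SGD-DDG with exact gradients is deterministic, and deterministic methods have no dimension-free guarantee on Lipschitz objectives (Jordan et al., 2023).

## 4. Convergence Analysis

**Assumption 1 (Smooth plus bounded gradient).** Identity (2) holds, and $\nabla f=A+R$, where $A$ is $L$-Lipschitz and $\|R_k(w)\|\le B_k$ for all $w$ and $k$.

**Assumption 2 (Bounded variance).** $\mathbb E\|\nabla f_x(w)-\nabla f(w)\|^2\le\sigma^2$ for all $w$.

Smooth objectives have $R=0$. Objectives with bounded gradients have $A=0$, and then every $L>0$ is admissible. Put
$$W=\sum_{k=1}^K\tau_kB_k^2,\qquad V=\sigma^2+W,\qquad\Gamma_T=\sum_{t<T}\gamma_t.$$

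Throughout, the stepsizes are positive and non-increasing, with $\gamma_0\le1/(10KL)$. This loses nothing relative to (1). For $K\ge2$ and any larger stepsize, the right side of (1) exceeds the trivial bound $M$.

A *window* is a set $I$ of consecutive iterations whose total stepsize $\Gamma_I=\sum_{t\in I}\gamma_t$ satisfies $1\le L\Gamma_I\le2.1$. If $L\Gamma_T\ge1$, then $\{0,\dots,T-1\}$ splits into windows: cut as soon as $L\Gamma_I\ge1$, and merge any remainder into the last piece.

**Lemma 1.** *Under Assumptions 1 and 2, there is an absolute constant $C$ such that, for every partition of $\{0,\dots,T-1\}$ into windows,*
$$\sum_I\Gamma_I\,\mathbb E\max_{t\in I}G(w^t)^2\le C\Big(\Delta+LV\sum_{t<T}\gamma_t^2\Big).$$

Without smoothness, a stale gradient need not be close to a fresh one. The proof instead uses summation by parts to move the delay onto the momentum, which changes slowly. It gives $C=4\cdot10^4$, which we have not optimized.

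### 4.1 Fixed Stepsize

**Theorem 1.** *Under Assumptions 1 and 2, let $\gamma_t=\gamma\le1/(10KL)$ and $L\gamma T\ge1$. Then*
$$\frac1T\sum_{t<T}\mathbb E\,G(w^t)^2\le C\left(\frac{\Delta}{\gamma T}+\gamma L\Big(\sigma^2+\sum_k\tau_kB_k^2\Big)\right).$$
*For every $T\ge1$, a suitable $\gamma$ and output $\hat w\in\{w^0,\dots,w^{T-1}\}$ give $\mathbb E\,G(\hat w)^2=O(\mathcal R_T)$, where*
$$\mathcal R_T=\min\left\{L\Delta,\ \frac{KL\Delta}{T}+\sqrt{\frac{L\Delta V}{T}}\right\}.$$

Under the assumptions of (1), take $B_k=0$ and $\sigma^2=M$. The factor $K+K^4$ then becomes an absolute constant. This special case has the order already known for a common delay. The new content is the case $B_k>0$.

**Corollary 1.** *Assume only (2) and $\mathbb E\|\nabla_kf_x(w)\|^2\le M_k$ for all $w,k$. With $L=\epsilon/\delta$, Algorithm 1 returns a $(\delta,\epsilon)$-stationary point with probability at least $0.9$ after*
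$$O\left(\frac{\Delta}{\delta\epsilon}\Big(K+\frac{\sum_k\tau_kM_k}{\epsilon^2}\Big)\right)$$
*iterations.*

### 4.2 Diminishing Stepsize

**Theorem 2.** *Under Assumptions 1 and 2, whenever $L\Gamma_T\ge1$,*
$$\frac1{\Gamma_T}\sum_{t<T}\gamma_t\,\mathbb E\,G(w^t)^2\le\frac{C\big(\Delta+LV\sum_{t<T}\gamma_t^2\big)}{\Gamma_T}.$$
*If $\sum_t\gamma_t=\infty$ and $\sum_t\gamma_t^2<\infty$, as for $\gamma_t=\gamma_0/(1+t)$, then*
$$\lim_{n\to\infty}\mathbb E\sup_{t\ge n}G(w^t)^2=0.$$
*In that case, almost surely, $G(w^t)\to0$ and every accumulation point $\bar w$ satisfies $0\in\partial_\delta f(\bar w)$ for all $\delta>0$.*

When $\nabla f$ selects Clarke subgradients, the last property is Clarke criticality. Huo et al. obtain convergence in expectation at a randomly chosen iterate. For non-smooth momentum methods without delay, Ruszczyński (2020) and Le (2023) obtain criticality of all accumulation points using bounded iterates and a Sard condition.

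## 5. Lower Bound

A *decoupled algorithm* chooses $z^t$ as a measurable function of a random seed, the exact values $f(z^j)$ for $j<t$, and the blocks $g_k^j$ with $j+\tau_k\le t$. Its output is $z^T$. It may pool information across modules, and its queries are unrestricted. The class contains SGD-DDG, Adam-DDG and Algorithm 1. We take $w^0=0$.

**Theorem 3.** *There are absolute constants $c,c_1>0$ with the following properties. Fix any $K,T\ge1$, latencies $\tau_k$, parameters $L,\Delta>0$ and $\sigma,B_k\ge0$, and any decoupled algorithm.*

*(a) Suppose that*
$$0<\epsilon^2\le c_1L\Delta\qquad\text{and}\qquad T\le c_1\frac{L\Delta}{\epsilon^2}\max\Big\{K,\frac W{\epsilon^2}\Big\}.$$
*In sufficiently high dimension, some objective satisfying Assumption 1, with gap at most $\Delta$, exact gradients and $\|A\|\le\sqrt{L\Delta}$, has $\mathbb P(G(z^T)\ge\epsilon)\ge1/2$.*

*(b) Some problem satisfying Assumptions 1 and 2, with gap at most $\Delta$, has $\mathbb E\,G(z^T)^2\ge c\,\mathcal R_T$.*

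Thus $\mathcal R_T$ is the dimension-free minimax rate.

**Impact of non-smoothness.** Apply (a) with $L=\epsilon/\delta$, $B_k=\sqrt{M_k}/2$ and accuracy $2\epsilon$. If $L\Delta\le\min_kM_k/4$, the hard objective has $\|\nabla_kf\|^2\le M_k$. Every $(\delta,\epsilon)$-stationary point has $G\le\sqrt2\epsilon$. So, for positive $M_k$, Corollary 1 is optimal in its own class for all sufficiently small $\epsilon$. Unlike in the smooth stochastic case, delay enters the leading term.

**Impact of decoupling.** A method that uses a gradient only after its backward pass has finished has $\tau_k=K$ for every $k$. By Theorem 3 it must pay $K\sum_kB_k^2$ in place of $\sum_k(K-k+1)B_k^2$. When the non-smoothness is concentrated near the output, Algorithm 1 saves a factor of order up to $K$ in iterations over every such method.

## 6. Conclusion

We determined the minimax rate of decoupled backpropagation for objectives that need be neither smooth nor Lipschitz. A momentum version of DDG attains it on the original schedule. The leading term depends on the modules only through $\sum_k\tau_kB_k^2$. Assumption 1 remains a global growth condition, and the lower bound concerns high dimension.

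# Supplementary Materials

## A. Proof of Lemma 1

We first record three properties of $G$.

**(G1)** *$G$ is $L$-Lipschitz.* This follows from $\partial_\delta f(w)\subseteq\partial_{\delta+\|v-w\|}f(v)$.

**(G2)** *$G(w^0)^2\le2L\Delta$.* Let $p$ be the shortest vector in $\partial_\delta f(w^0)$. Every $g$ in this set has $\langle g,p\rangle\ge\|p\|^2$. If $p\ne0$, applying (2) to the step $-\delta p/\|p\|$ gives $\delta\|p\|\le\Delta$. Take $\delta^2=\Delta/L$.

**(G3)** *The numbers $q_k(w)=(\|\nabla_kf(w)\|-2B_k)_+$ satisfy $\|q(w)\|\le\sqrt2\,G(w)$.* Every $p\in\partial_\delta f(w)$ has the form $A(w)+e+r$, with $\|e\|\le L\delta$ and $\|r_k\|\le B_k$. Hence $q_k(w)\le\|p_k-e_k\|$, and $\|q(w)\|\le\|p\|+L\delta$.

When all $B_k=0$, (G3) reads $\|\nabla f\|\le\sqrt2\,G$. Taking $\delta=0$ gives $G\le\|\nabla f\|$.

Now redefine $\gamma_t=0$ for $t\ge T$. This changes none of $w^t,z^t,m^t$ for $t\le T$, and the weights are constant from time $T+K$ on. Since $\nabla f$ grows at most linearly, all vectors below are square integrable by induction. Write
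$$\xi^t=g^t-\nabla f(z^t),\qquad S=\sum_t\gamma_t\mathbb E\|m^{t+1}\|^2,\qquad\Sigma=\sum_t\gamma_t^2,\qquad\mathcal N=LV\Sigma,$$
$$\Phi=\sum_I\Gamma_I\,\mathbb E\max_{t\in I}\max\{G(w^t)^2,G(z^t)^2\}.$$
The $\xi^t$ are martingale differences. The updates read
$$m^{t+1}-m^t=L\gamma_t(g^t-m^{t+1}),\qquad w_k^{t+\tau_k}-w_k^{t+\tau_k-1}=-\gamma_tm_k^{t+1}.\tag{3}$$

**Step 1: small momentum implies stationarity.** Fix a window $I=\{a,\dots,b-1\}$. Let $\ell=L\Gamma_I$ and $S_I=\sum_{t\in I}\gamma_t\|m^{t+1}\|^2$. For $a\le t\le b$, put
$$\lambda_t=L\min\{\Gamma_t-\Gamma_a,\ \Gamma_b-\Gamma_t\},\qquad Z=\sum_{t\in I}\gamma_t\lambda_t.$$
Then $\lambda_a=\lambda_b=0$, $\lambda_t\le\ell/2$ and $|\lambda_{t+1}-\lambda_t|\le L\gamma_t$. The number $LZ$ is a Riemann sum, of mesh at most $1/10$, for a 1-Lipschitz tent of area $\ell^2/4$. Thus $LZ\ge\ell^2/4-\ell/20\ge\ell^2/5$, that is, $Z\ge\ell\Gamma_I/5$.

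By (3) and summation by parts,
$$\sum_{t\in I}\gamma_t\lambda_tg^t=\sum_{t\in I}\Big(\gamma_t\lambda_t+\frac{\lambda_t-\lambda_{t+1}}L\Big)m^{t+1}.$$
The norm of this vector is at most $\frac32\ell\sqrt{\Gamma_IS_I}$. Also, $\mathbb E\|\sum_{t\in I}\gamma_t\lambda_t\xi^t\|^2\le\frac14\ell^2\sigma^2\sum_{t\in I}\gamma_t^2$. Using $1/\Gamma_I\le L$, the convex combination $p_I=Z^{-1}\sum_{t\in I}\gamma_t\lambda_t\nabla f(z^t)$ therefore satisfies
$$\Gamma_I\mathbb E\|p_I\|^2\le113\,\mathbb ES_I+13L\sigma^2\sum_{t\in I}\gamma_t^2.$$

Let $I^+=\{\max(0,a-K),\dots,b-1\}$. For $t\in I$, both $w_k^t$ and $z_k^t$ lie on one polygonal path of length at most $\sum_{j\in I^+}\gamma_j\|m_k^{j+1}\|$. By Cauchy–Schwarz, all the points $w^t,z^t$ with $t\in I$ are within distance $\delta_I=(\Gamma_{I^+}S_{I^+})^{1/2}$ of one another. At each of them, $G^2\le\|p_I\|^2+L^2\delta_I^2$.

We have $\Gamma_IL^2\delta_I^2\le2.1\cdot2.2\,S_{I^+}\le5S_{I^+}$. Each window has at least $10K$ elements, so each index belongs to at most two sets $I^+$. Summing over windows gives
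$$\Phi\le125S+13\mathcal N.\tag{4}$$

**Step 2: an energy inequality.** The scalar $s_t$ is independent of $(w^{t-1},w^t)$. By (2),
$$\mathbb E[f(w^t)-f(w^{t-1})]=\mathbb E\langle\nabla f(z^t),w^t-w^{t-1}\rangle.$$
Summing over $t$ and using (3),
$$\sum_{t,k}\gamma_t\mathbb E\langle\nabla_kf(z^{t+\tau_k}),m_k^{t+1}\rangle\le\Delta.\tag{5}$$
Since $\sum_t\langle m^{t+1}-m^t,m^{t+1}\rangle\ge\frac12\|m^T\|^2\ge0$, (3) also gives $S\le\sum_t\gamma_t\mathbb E\langle g^t,m^{t+1}\rangle$. The pair $(m^t,z^t)$ is independent of $x_t$, so $\mathbb E\langle\xi^t,m^{t+1}\rangle\le L\gamma_t\sigma^2$. Together with (5),
$$S\le\Delta+L\sigma^2\Sigma+\mathbb EX_A+\mathbb EX_R,\tag{6}$$
where
$$X_A=\sum_{t,k}\gamma_t\langle A_k(z^t)-A_k(z^{t+\tau_k}),m_k^{t+1}\rangle$$
and $X_R$ is the same sum with $R$ in place of $A$.

**Step 3: the smooth part.** Telescope over at most $K$ steps, and use $\|z^{t+1}-z^t\|\le\|w^{t+1}-w^t\|+\|w^t-w^{t-1}\|$. This gives
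$$\sum_{t,k}\|A_k(z^t)-A_k(z^{t+\tau_k})\|^2\le K^2\sum_t\|A(z^{t+1})-A(z^t)\|^2\le4K^2L^2\sum_t\gamma_t^2\|m^{t+1}\|^2.$$
By Cauchy–Schwarz,
$$\mathbb EX_A\le2KL\gamma_0S\le S/5.\tag{7}$$

**Step 4: the bounded part.** Define
$$Y_k^t=\sum_{j\ge t}\gamma_j\big(R_k(z^j)-R_k(z^{j+\tau_k})\big)=\sum_{j=t}^{t+\tau_k-1}\gamma_jR_k(z^j)-\sum_{j\ge t}(\gamma_j-\gamma_{j+\tau_k})R_k(z^{j+\tau_k}).$$
Because the stepsizes are non-increasing,
$$\|Y_k^t\|\le2B_k\sum_{j=t}^{t+\tau_k-1}\gamma_j\le2\tau_kB_k\gamma_t,\qquad\|Y_k^t-Y_k^{t+1}\|\le2B_k\gamma_t.\tag{8}$$
Using $Y^T=0$, $m^0=0$ and (3),
$$X_R=\sum_t\langle Y^t,m^{t+1}-m^t\rangle=\underbrace{L\sum_t\gamma_t\langle Y^t,\nabla f(z^t)-m^{t+1}\rangle}_{Q_1}+\underbrace{L\sum_t\gamma_t\langle Y^t,\xi^t\rangle}_{Q_2}.$$

For $Q_1$, use (8), $\|\nabla_kf\|\le2B_k+q_k$, (G3) and $\sum_k\tau_k^2B_k^2\le KW$. These give
$$Q_1\le4LW\Sigma+2L\sqrt{KW}\sum_t\gamma_t^2\big(\sqrt2\,G(z^t)+\|m^{t+1}\|\big).$$
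Cauchy–Schwarz and $KL\gamma_t\le1/10$ then yield
$$\mathbb EQ_1\le4LW\Sigma+\sqrt{\mathcal N}\big(\sqrt\Phi+\sqrt S\big).\tag{9}$$

The vector $Y^t$ depends on future samples, so $Q_2$ need not have mean zero. Fix $k$ and divide time into runs $P=\{a,\dots,a+\tau_k-1\}$. Let $\Xi^t=\sum_{j=a}^t\gamma_j\xi_k^j$. Summation by parts gives
$$\sum_{t\in P}\gamma_t\langle Y_k^t,\xi_k^t\rangle=\langle Y_k^{a+\tau_k},\Xi^{a+\tau_k-1}\rangle+\sum_{t\in P}\langle Y_k^t-Y_k^{t+1},\Xi^t\rangle.$$
The bounds (8) hold surely, and $\mathbb E\|\Xi^t\|^2\le\sum_{j\in P}\gamma_j^2\mathbb E\|\xi_k^j\|^2$. The expectation of the last display is therefore at most
$$4B_k\Gamma_P\Big(\sum_{j\in P}\gamma_j^2\mathbb E\|\xi_k^j\|^2\Big)^{1/2}\le2\sum_{j\in P}\gamma_j^2\big(\tau_kB_k^2+\mathbb E\|\xi_k^j\|^2\big),$$
where we used $\Gamma_P^2\le\tau_k\sum_{j\in P}\gamma_j^2$. Summing over runs and modules,
$$\mathbb EQ_2\le2\mathcal N.\tag{10}$$

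**Step 5: conclusion.** By (4), $\sqrt\Phi\le12\sqrt S+4\sqrt{\mathcal N}$. Substituting (7), (9) and (10) into (6),
$$\tfrac45S\le\Delta+10\mathcal N+13\sqrt{\mathcal NS}\le\Delta+151\mathcal N+\tfrac3{10}S.$$
Hence $S\le2\Delta+302\mathcal N$. Now (4) gives $\Phi\le4\cdot10^4(\Delta+\mathcal N)$. ∎

## B. Proof of Theorem 1 and Corollary 1

Dividing Lemma 1 by $\gamma T$ gives the first claim.

If $T\ge\max\{10K,V/(L\Delta)\}$, choose
$$\gamma=\min\Big\{\frac1{10KL},\sqrt{\frac{\Delta}{LVT}}\Big\}$$
and draw $\hat w$ uniformly from the iterates. Then $L\gamma T\ge1$, and the bound is $O(KL\Delta/T+\sqrt{L\Delta V/T})$. In this range of $T$, that is $O(\mathcal R_T)$. For smaller $T$ we have $\mathcal R_T\ge L\Delta/10$, and $\hat w=w^0$ suffices by (G2).

For Corollary 1, take $A=0$, $B_k^2=M_k$ and $\sigma^2=\sum_kM_k$, so that $V\le2\sum_k\tau_kM_k$. The stated number of iterations makes $\mathbb EG(\hat w)^2\le\epsilon^2/10$. Markov's inequality finishes the proof. ∎

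## C. Proof of Theorem 2

The first claim is Lemma 1 divided by $\Gamma_T$.

For the second, split all iterations into windows $I_1,I_2,\dots$. Apply Lemma 1 to each initial group of windows. Since $L\Gamma_I\ge1$,
$$\sum_{i\ge1}\mathbb E\max_{t\in I_i}G(w^t)^2\le CL\Big(\Delta+LV\sum_t\gamma_t^2\Big)<\infty.$$
The tails of this series dominate $\mathbb E\sup_{t\ge n}G(w^t)^2$, which therefore tends to zero. The supremum is monotone in $n$, so it also tends to zero almost surely.

By (G1), $G(\bar w)=0$ at every accumulation point. The sets $\partial_\delta f(\bar w)$ are closed and increase with $\delta$, so each one with $\delta>0$ contains zero. ∎

## D. Proof of Theorem 3

We use a chain function, a random embedding and a soft projection, following Carmon et al. (2020). Woodworth et al. (2018) applied such arguments to common delays. Here each link of the chain is spread over the modules, and each module reveals its share at the pace of its own latency. In this appendix, $x$ denotes the coordinates of the chain.

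### D.1 A smooth chain

Fix non-decreasing $C^\infty$ functions $\psi,\phi\ge0$ such that:

- $\psi=0$ on $(-\infty,1]$ and $\psi=1$ on $[2,\infty)$;
- $\phi'=1$ on $[-2,6]$ and $\phi'=0$ outside $(-3,7)$.

Let $\chi(u)=\int_0^u\psi(-v)\,dv$. Then $\chi\le0$, $\chi=0$ on $[-1,\infty)$, and $\chi'=1$ on $(-\infty,-2]$. For $a\in\mathbb R^J$, with $a_0=4$, define
$$H(a)=\sum_{j=1}^J\big[\psi(a_{j-1})\phi(a_j)+\chi(a_j)\big].$$
Its partial derivatives are
$$\partial_jH=\psi(a_{j-1})\phi'(a_j)+\chi'(a_j)+\psi'(a_j)\phi(a_{j+1}),$$
with the last term absent for $j=J$. The Hessian is tridiagonal with bounded entries, and $\partial_jH=0$ when $a_j\ge7$. Hence, for an absolute constant $C_0$,
$$0\le\partial_jH\le C_0,\quad\|\nabla^2H\|\le C_0,\quad\sup H-H(0)\le C_0J,\quad\langle\nabla H(a),a\rangle\le7C_0J.\tag{11}$$
Moreover,
$$\partial_jH(a)\ge1\quad\text{if }a_{j-1}\ge2\text{ and }a_j\le6.\tag{12}$$

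### D.2 Spreading the chain over the modules

We choose a stage length $N$, a set of active modules, and periods $p_k\le\tau_k$ dividing $N$. Active module $k$ has coordinates $x_{k,i}$, for $0\le i<JN/p_k$, with basis vectors $e_{k,i}$. Let $n$ be the total number of coordinates.

Coordinate $(k,i)$ is *exposed* at times $t\ge ip_k$ and *released* at times $t\ge(i+1)p_k$. Let $P_t$ be the projection onto the coordinates released at time $t$. *Stage $j$* consists of the times $(j-1)N\le t<jN$ and the coordinates first exposed at those times.

**Case I.** Only module 1 is active, $p_1=N=K$, and $b_j=e_{1,j-1}$.

**Case II.** The active modules are those with $B_k>0$. Let $p_k$ be the largest power of two not exceeding $\tau_k$, and let $N\ge K$ be a power of two. Put $W'=\sum_kp_kB_k^2\ge W/2$ and
$$\beta_k=B_k\sqrt{N/W'},\qquad c_t=\sum_k\beta_ke_{k,\lfloor t/p_k\rfloor}\quad(t<JN),\qquad b_j=\frac1N\sum_{t\in\text{stage }j}c_t.$$
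Set $c_{JN}=0$. Then $P_tc_t=0$. Since $\sum_k\beta_k^2p_k/N=1$,
$$\langle c_t,b_j\rangle=\mathbf 1\{t\in\text{stage }j\}.\tag{13}$$
Block $k$ of each $c_t$ and each $b_j$ has norm at most $\beta_k$.

In both cases the $b_j$ are unit vectors with disjoint supports. Define $a_j(x)=\langle b_j,x\rangle$ and $h(x)=H(a(x))$.

**Lemma 2.** *For every $\eta>0$, there are a $C^\infty$ function $F$ and $r_0\in(0,n^{-1/2}]$ with the following properties, where $r=\nabla F-\nabla h$.*

1. *$|F-h|\le1$.*
2. *$|\langle r(x),x\rangle|\le\eta(1+\|x\|)$. In Case I, $r=0$. In Case II, $\|r_k\|\le(2+2C_0)\beta_k$.*
3. *If $a_J(x)<4$, some $b$ with $\|b\|\le\sqrt2$ satisfies $\langle\nabla F(x'),b\rangle\ge1/2$ whenever $\|x'-x\|\le1$.*
4. *For $t<JN$, let $O_t$ be the open set on which all coordinates unreleased at time $t$ have absolute value below $r_0$. On $O_t$, $F$ depends only on the coordinates exposed at time $t$.*

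*Proof.* In Case I take $F=h$ and $r_0=n^{-1/2}$. Property 3 follows from (12), with $b=b_j$ for the first $j$ such that $a_j(x)<4$. Property 4 holds because $\psi$ and $\chi$ vanish on $[-1,1]$.

In Case II, define
$$F_t(x)=h(P_tx)+\langle c_t,x\rangle,\qquad0\le t\le JN,$$
so that $F_{JN}=h$. These functions are Lipschitz, and $F_s(P_tx)=h(P_tx)$ for $s\ge t$. Thus
$$|F_s(x)-F_t(x)|=O(\|x-P_tx\|)\qquad(s\ge t).\tag{14}$$
Within this proof, constants in $O(\cdot)$ may depend on $n,J,N$ and the $\beta_k$. They do not depend on $x$ or on the parameters $\zeta,r_0$ introduced next.

Let $\zeta>0$ be small. For sufficiently small $r_0<\zeta$, there is a smooth non-increasing $\theta$ with
$$\theta=1\text{ on }(-\infty,r_0],\qquad\theta=0\text{ on }[\zeta,\infty),\qquad|u\theta'(u)|\le\zeta.$$
A slow step in the variable $\log u$ has these properties. Also choose a smooth $\omega\ge0$ that vanishes on $[-r_0,r_0]$, with $|\omega'|\le1$ and $\omega(u)\ge|u|-2r_0$.

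Let $\nu_t(x)$ be the sum of $\omega(x_{k,i})$ over coordinates unreleased at time $t$. Put $\theta_t=\theta(\nu_t)$ and $\theta_{-1}=0$. Then $\theta_t$ is non-decreasing in $t$ and $\theta_{JN}=1$. Define the convex combination
$$F=\sum_{t=0}^{JN}(\theta_t-\theta_{t-1})F_t.$$

We have $\|x-P_tx\|\le\nu_t+2nr_0$. If $\theta_t(x)>0$, this is $O(\zeta)$. If $\nabla\theta_t(x)\ne0$, then $\nu_t\ge r_0$, so it is $O(\nu_t)$, while $\|\nabla\theta_t\|\le\sqrt n\,\zeta/\nu_t$. By (14),
$$\nabla F-\sum_t(\theta_t-\theta_{t-1})\nabla F_t=\sum_{t<JN}(F_t-F_{t+1})\nabla\theta_t=O(\zeta).\tag{15}$$
We now check the four properties for sufficiently small $\zeta$.

*Property 1.* By (14), $|F-h|=O(\zeta)$.

*Property 2.* If $\theta_t(x)>0$, then
$$\nabla F_t(x)-\nabla h(x)=r^{(t)}+O(\zeta),\qquad r^{(t)}=c_t-(I-P_t)\nabla h(P_tx).$$
Here $r^{(JN)}=0$. Suppose $t$ is in stage $j$. Then $(I-P_t)b_i=0$ for $i<j$, and $\partial_iH(a(P_tx))=0$ for $i>j+1$. Hence $\|r_k^{(t)}\|\le(1+2C_0)\beta_k$. Also $P_tr^{(t)}=0$, so $\langle r^{(t)},x\rangle=O(\zeta)$. Both bounds now follow from (15).

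*Property 3.* Let $j$ be the first index with $a_j(x)<4$. Put $b=b_{j-1}+b_j$, with $b_0=0$. Suppose $\|x'-x\|\le1$ and $\theta_t(x')>0$. The point $y=P_tx'$ is within distance 2 of $x$, so $a_{j-1}(y)\ge2$ and $a_j(y)\le6$. By (13),
$$\langle\nabla F_t(x'),b_i\rangle=\partial_iH(a(y))\|P_tb_i\|^2+\mathbf 1\{t\in\text{stage }i\},$$
and both terms are non-negative.

The time $t$ cannot precede stage $j-1$, since then $a_{j-1}(y)=0$. If $t$ is in stage $j-1$ or $j$, an indicator equals 1. If $t\ge jN$, then $P_tb_j=b_j$ and (12) applies. In every case $\langle\nabla F_t(x'),b\rangle\ge1$. Now use (15).

*Property 4.* On $O_t$ we have $\theta_s=1$ for $s\ge t$, so only terms with $s\le t$ remain. Each such $F_s$ uses only coordinates exposed at time $t$. Coordinates unreleased at time $t$ contribute zero to each $\nu_s$. ∎

### D.3 Embedding

Take $\eta\le1/200$, and in Case II also $\eta\le\min_k\beta_k$ over the active modules. Give each active module $D$ weights. The objective ignores the other modules, so we omit them from $w$.

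Let $U$ be block diagonal, with one column $u_{k,i}\in\mathbb R^D$ for each coordinate. Call $U$ *good* if its singular values lie in $[1/2,2]$. For a radius $Q\ge\sqrt J$, let
$$\rho(w)=(1+\|w\|^2/Q^2)^{-1/2},\qquad\pi(w)=\rho(w)w.$$
The Jacobian is $\pi'=\rho(I-\pi\pi^\top/Q^2)$. Direct differentiation shows that $\pi'$ is $6/Q$-Lipschitz and
$$\|\pi\|\le Q,\qquad\|\pi'\|\le1,\qquad\pi'(0)=I,\qquad\pi'(w)w=\rho^2\pi(w).$$
Define
$$x(w)=U^\top\pi(w),\qquad\bar f(w)=-F(x(w))+\tfrac1{20}\sqrt{1+\|w\|^2}.$$

Let $\bar A$ be the gradient of the same expression with $h$ in place of $F$. Then
$$\bar R:=\nabla\bar f-\bar A=-\rho\,Ur(x)+\rho\,\pi\,\langle x,r(x)\rangle/Q^2.$$
For good $U$, the last term has norm at most $3\eta$. By (11) and Lemma 2, there is an absolute $C_1\ge1$ such that
$$\bar f(0)-\inf\bar f\le C_1J,\quad\operatorname{Lip}(\bar A)\le C_1,\quad\|\bar A\|\le C_1\sqrt J,\quad\|\bar R_k\|\le C_1\beta_k.\tag{16}$$
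In Case I the last bound is replaced by $\bar R=0$.

We claim that for $Q$ large enough, independently of $D$ and of the good matrix $U$,
$$a_J(x(w))<4\quad\Longrightarrow\quad\operatorname{dist}(0,\partial_{1/2}\bar f(w))\ge1/40.\tag{17}$$
Let $\Lambda=2\sup\|\nabla F\|+1$, which is finite and bounds $\|\nabla\bar f\|$. Let $\|v-w\|\le1/2$.

*Large $w$.* By (11) and Property 2,
$$\langle\nabla\bar f(v),v\rangle\ge\frac{\|v\|-1}{20}-7C_0J-\eta(1+2\|v\|)\ge\frac{\|v\|}{25}-7C_0J-1.$$
Thus $\langle\nabla\bar f(v),w\rangle\ge\|w\|/40$ whenever $\|w\|\ge Q_0$, for some $Q_0>0$ depending only on $J$ and $\Lambda$. This proves (17) for such $w$.

*Small $w$.* Suppose $\|w\|<Q_0$. Take $b$ from Property 3 at $x(w)$, and put $u=U(U^\top U)^{-1}b$. Then $U^\top u=b$ and $\|u\|\le3$. Since $\|x(v)-x(w)\|\le1$,
$$\langle-\nabla\bar f(v),u\rangle\ge\frac12-\frac{18\Lambda(Q_0+1)}Q-\frac3{20}\ge\frac14$$
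for large $Q$. The distance in (17) is then at least $1/12$.

### D.4 Unreleased coordinates stay hidden

Let $T\le(J-1)N$, and draw the columns independently from $\mathcal N(0,I/D)$. Consider an auxiliary run of the algorithm. In it, query $z^t$ is answered using $\bar f_t$, obtained from $\bar f$ by setting to zero all columns not exposed at time $t$.

The value $\bar f_t(z^t)$ depends on $U$ only through the inner products $\langle u_{k,i},z_k^t\rangle$. Block $k$ of its gradient depends on these inner products and on the columns of module $k$ exposed at time $t$. Those columns are released by time $t+p_k\le t+\tau_k$. Consequently, $z^t$ is a function of the seed, the columns released at time $t$, and inner products with earlier queries.

Fix one column, and condition on the seed and all other columns. Before its release, it influences the queries only through adaptive linear measurements. Apply Gram–Schmidt to the corresponding blocks of the queries made before its release and no later than $T$. Each new direction is determined by earlier measurements, so the column's coefficient along it is conditionally $\mathcal N(0,1/D)$. The projection of the column on these directions thus has expected squared norm at most $(T+1)/D$.

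Each block $\pi_k(z^t)$ is parallel to $z_k^t$ and has norm at most $Q$. Markov's inequality and a union bound give
$$\mathbb P\big(x(z^t)\in O_t\text{ for all }t\le T\big)\ge1-\frac{n(T+1)Q^2}{Dr_0^2}.$$

On this event, Property 4 gives $\bar f_t=\bar f$ near $z^t$. By induction, the auxiliary and true runs coincide. No coordinate of stage $J$ is released at time $T$, so $|a_J(x(z^T))|\le\sqrt n\,r_0\le1$.

As $D\to\infty$, the probability of this event tends to one, and so does the probability that $U$ is good. By averaging and (17), some fixed good $U$ satisfies
$$\mathbb P\big(\operatorname{dist}(0,\partial_{1/2}\bar f(z^T))\ge1/40\big)\ge1/2.\tag{18}$$

### D.5 Choice of parameters

**Part (a).** Put
$$\kappa=40\epsilon,\qquad J=\Big\lfloor\frac{L\Delta}{C_1^2\kappa^2}\Big\rfloor,\qquad N_*=\frac{W}{2C_1^2\kappa^2}.$$
For small enough $c_1$ we have $J\ge2$, and hence $J-1\ge L\Delta/(3C_1^2\kappa^2)$.

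If $N_*\ge2K$, use Case II with $N$ the largest power of two not exceeding $N_*$. Otherwise use Case I. In both cases $N\ge\max\{K,N_*/2\}$. After decreasing $c_1$, the hypothesis on $T$ implies $T\le(J-1)N$.

Define
$$f(w)=\frac{C_1\kappa^2}{L}\,\bar f\Big(\frac{Lw}{C_1\kappa}\Big).$$
By (16), its gap is at most $\Delta$, its field $A$ is $L$-Lipschitz, and $\|A\|\le\sqrt{L\Delta}$. In Case II,
$$\|R_k\|\le C_1\kappa B_k\sqrt{N/W'}\le B_k.$$

Apply (18) to the rescaled algorithm, and let $\delta_0=C_1\kappa/(2L)$. With probability at least $1/2$, we have $\operatorname{dist}(0,\partial_\delta f(z^T))\ge\epsilon$ for all $\delta\le\delta_0$. For $\delta>\delta_0$ we have $L\delta\ge\epsilon$. Hence $G(z^T)\ge\epsilon$ on that event.

**Part (b).** We may assume $c_1\le1$. Apply (a) with each of
$$\epsilon^2=c_1\min\{L\Delta,\ KL\Delta/T\},\qquad\epsilon^2=c_1\min\{L\Delta,\ \sqrt{L\Delta W/T}\},$$
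omitting the second if $W=0$. Each choice gives a problem with $\mathbb EG(z^T)^2\ge\epsilon^2/2$.

For the noise term we use Theorem 3 of Arjevani et al. (2023), which provides absolute constants $c',c''>0$ with the following property. Suppose $\epsilon\le c'\sqrt{L\Delta}$ and $T'<c''L\Delta\sigma^2/\epsilon^4$. For every randomized algorithm receiving exact values and undelayed stochastic gradients, some $L$-smooth problem, with gap at most $\Delta$ and variance at most $\sigma^2$, has expected gradient norm greater than $\epsilon$ at query number $T'$.

Place that problem in module 1 and take $T'=T+1$. A decoupled algorithm is a special case of such an algorithm. By (G3), we obtain a lower bound on $\mathbb EG(z^T)^2$ of order $\min\{L\Delta,\sqrt{L\Delta\sigma^2/T}\}$.

The largest of these three lower bounds is at least an absolute constant times $\mathcal R_T$. ∎
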